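# How Many Comparisons Between Sensor Locations Does Bandlimited Reconstruction Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic one-dimensional field of bandwidth $b$ is sampled without noise at $n$ unknown, independent, uniform locations. The values alone do not determine the field, whereas the full order of the locations permits mean-squared error $O(1/n)$. We determine how much of this order is needed, by counting pairwise comparisons of locations.

With $q$ comparisons and $b\ge2$, the worst-case error has order $\min\{1,b^2/\min(n,q)\}$. Next, fix a field whose critical points are nondegenerate and avoid the ends of the sampling interval. The number of comparisons needed for error $O(1/n)$ on a small neighbourhood of this field has order $\log n$, $n^{1/4}$ or $n$. We give a criterion for each case, and almost every field falls in the first. Finally, asking all comparisons in one round raises the worst-case error by a factor of order $\log^2 b$, for large $b$ and $b^2\log^3b\le q\le n\le b^{O(1)}$.

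## I. Introduction

Consider sensors that are scattered uniformly over an interval and report a bandlimited field without reporting their positions. Kumar [1] proved two results in this setting. Without information on the positions, a field cannot be told from its shifts. With the complete left-to-right order of the $n$ sensors, it can be estimated with distortion $O(1/n)$.

The complete order is expensive, since it amounts to about $n\log_2n$ questions of the form "is sensor $i$ to the left of sensor $j$?". This work asks how far that assumption can be weakened. The estimator sees all $n$ values and may then ask $q$ such questions. The main results are the following.

1. **Worst case.** For $b\ge2$, the minimax distortion has order $\min\{1,b^2/\min(n,q)\}$, and three rounds of questions attain it. The lower bound comes from two fields with identical value distributions, so no number of extra samples compensates for missing comparisons.
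2. **Individual fields.** Fix $b$ and a field with nondegenerate critical points, none of them at $t=0$. Distortion $O(1/n)$ on a small neighbourhood of it requires exactly the order $\log n$, $n^{1/4}$ or $n$ of comparisons, with constants that depend on the field. Almost every field is of the first type. For such fields, the $n\log_2 n$ comparisons assumed in [1] can be cut to $O(\log n)$, and no further.
3. **One round.** If all questions are chosen before any is answered, the minimax distortion has order $b^2\log^2b/q$, for large $b$ and $b^2\log^3b\le q\le n\le b^{O(1)}$.

*Prior art:* The bound in [1] is $O(b^3/n)$ and uses the full order. Noise and the reflection ambiguity are treated in [2]. Mallick and Kumar [3] replace the order by a nonuniform deployment on a grid. Shah et al. [4] bound the error when an imperfect order of all the samples is supplied. Waksman [5] studied when an analytic function is determined by its exact value distribution. Distribution functions are learned from comparisons with *known* thresholds in [6], [7]. I know of no earlier bound on the number of comparisons in the model of [1].

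Three ideas are borrowed. The estimate in Theorem III.1 adapts multilevel Monte Carlo [8]. Lemma II.2 uses Moser's path method [9]. The link between vanishing moments and compositions through Lüroth's theorem is standard in the trigonometric moment problem [10].

*Organization:* Section II gives the model and the tools. Section III states and proves the results, and Section IV concludes.

## II. Problem setup and useful results

### A. Field model and critical points

Let $\mathcal T_b$ be the space of real trigonometric polynomials of period 1 and degree at most $b$. The fields form the set $\mathcal B_b=\{g\in\mathcal T_b:\|g\|_\infty\le1\}$. Bernstein's inequality gives $|g'|\le2\pi b$ on $\mathcal B_b$. The norm $\|\cdot\|$ is that of $L^2[0,1]$.

Critical points are always real. Suppose that the critical points $t_1,\dots,t_r$ of $g$ in one period are nondegenerate, that is, $g''(t_j)\ne0$. Then $r\le2b$. For $f\in\mathcal T_b$ near $g$, the critical points $t_j(f)$ and the critical values $\Lambda_j(f)$ are smooth functions of $f$. At $f=g$,
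$$d\Lambda_j(h)=h(t_j).\tag{1}$$
We call $g$ **regular** if its critical points are nondegenerate and $g'(0)\neq0$.

### B. Comparison model and reconstruction distortion

The locations $U_1,\dots,U_n$ are independent, uniform on $[0,1]$, and unknown. The values $Y_i=g(U_i)$ have a common law $\mu_g$.

A *scheme* sees all the values, asks at most $q$ questions "is $U_i<U_j$?", and outputs $\widehat G$. It may be adaptive and randomized. For a set $\mathcal F$ of fields, define
$$D(\mathcal F;n,q)=\inf_{\text{schemes}}\ \sup_{g\in\mathcal F}\ \mathbb E\|\widehat G-g\|^2 .$$
We write $D_1$ for the same quantity when the questions may depend on the values but not on each other's answers. The letters $c,C$ denote positive constants that may change from line to line.

### C. Useful mathematical results

**Fact II.1** (Assouad's lemma; see [11, Ch. 2]). Let functions $g_\theta$, $\theta\in\{\pm1\}^N$, satisfy $\|g_\theta-g_{\theta'}\|^2\ge\sum_iw_i\mathbb 1(\theta_i\ne\theta_i')$. Suppose that flipping $\theta_i$ changes the law of the observations by at most $\alpha_i$ in total variation. Then every estimate has distortion at least $\frac18\sum_iw_i(1-\alpha_i)$ on average over $\theta$.

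The case $N=1$ is the two-point bound. By Pinsker's inequality, a Kullback–Leibler divergence $\mathrm{KL}\le1/2$ allows $\alpha_i=1/2$.

**Fact II.2.** The element of a given rank among $s$ elements can be found with $O(s)$ comparisons [12]. Together with Hoeffding's inequality, this shows the following for fixed $t\in[0,1]$ and $\eta>0$. Using $O(\log n)$ sensors and comparisons, one can find a sensor that lies within $\eta$ of $t$ with probability at least $1-1/n$.

Comparisons are unchanged by an increasing change of variable. The next two lemmas turn this into lower bounds.

**Lemma II.1.** Let $\phi_0,\phi_1$ be increasing diffeomorphisms of $[0,1]$ with $|\phi_i'-1|\le\eta\le1/10$, and let $g_i=g\circ\phi_i$. For any scheme, the laws of its observations under $g_0$ and $g_1$ satisfy
$$\mathrm{KL}\le n\,\mathrm{KL}(\mu_{g_0}\|\mu_{g_1})+C\min(n,q)\,\eta^2 ,$$
where $C$ is absolute.

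*Proof:* Under $g_i$, put $V_k=\phi_i(U_k)$. These variables have the same order as the $U_k$, satisfy $Y_k=g(V_k)$, and have density $1+O(\eta)$. The likelihood ratio of $V_k$ is therefore $1+O(\eta)$. So is that of $Y_k$, which is a conditional mean of it. Hence the two conditional laws of $V_k$ given $Y_k$ have ratio $1+O(\eta)$ and divergence $O(\eta^2)$.

Disclose $V_k$ when sensor $k$ is first used in a question. This determines all answers and involves at most $\min(n,2q)$ sensors. The $V_k$ are independent given the values, so the chain rule gives the claim. ∎

**Lemma II.2.** Let $g\in\mathcal T_b$ have only nondegenerate critical points. Let $v$ be smooth and 1-periodic, with $v(0)=0$ and $g'v\in\mathcal T_b$. For small $\epsilon$, there are increasing diffeomorphisms $\phi_\epsilon$ of $[0,1]$ such that
$$g\circ\phi_\epsilon\in\mathcal T_b,\qquad \phi_\epsilon(t)=t+\epsilon v(t)+O(\epsilon^2)\ \text{ in }C^1 .$$

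*Proof:* The $r\le2b$ functionals (1) are independent on $\mathcal T_b$ and vanish at $g'v$. By the implicit function theorem, there is a smooth curve $f_\epsilon=g+\epsilon g'v+O(\epsilon^2)$ in $\mathcal T_b$ along which every $\Lambda_j$ is constant.

Thus $\partial_\epsilon f_\epsilon$ vanishes at the zeros of $f_\epsilon'$, which are simple. The quotient $w_\epsilon=\partial_\epsilon f_\epsilon/f'_\epsilon$ is then smooth in $(\epsilon,t)$ and periodic in $t$, with $w_0=v$.

Solve $\partial_\epsilon\chi_\epsilon=-w_\epsilon\circ\chi_\epsilon$ with $\chi_0(t)=t$. Then $f_\epsilon\circ\chi_\epsilon=g$, and $\chi_\epsilon(0)=O(\epsilon^2)$ because $v(0)=0$. Take $\phi_\epsilon(t)=\chi_\epsilon^{-1}(t+\chi_\epsilon(0))$. It fixes $0$ and $1$, and $g\circ\phi_\epsilon$ is a shift of $f_\epsilon$. ∎

## III. Sampling and estimation with few comparisons

### A. In the worst case, samples cannot replace comparisons

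**Theorem III.1.** There are absolute constants $c,C$ such that, for all $b\ge2$ and $n,q\ge1$,
$$c\min\Big\{1,\frac{b^2}{\min(n,q)}\Big\}\le D(\mathcal B_b;n,q)\le C\min\Big\{1,\frac{b^2}{\min(n,q)}\Big\}.$$
The upper bound is attained with three rounds of questions.

*Proof:* Put $N=\min(n,q)$.

*Lower bound.* Apply Lemma II.2 in $\mathcal T_2$ to $\cos2\pi t$ and $v=1-\cos2\pi t$. With $m=\lfloor b/2\rfloor$, define
$$g_0(t)=\cos(2\pi m\phi_\epsilon(t)),\qquad g_1(t)=g_0(1-t).$$
The function $g_0$ is the Chebyshev polynomial of degree $m$ evaluated at $\cos2\pi\phi_\epsilon\in\mathcal T_2$. Hence $g_0,g_1\in\mathcal B_b$, and clearly $\mu_{g_0}=\mu_{g_1}$.

Moreover, $g_1=\cos2\pi m\tilde\phi_\epsilon$, where
$$\tilde\phi_\epsilon(t)=1-\phi_\epsilon(1-t)=t-\epsilon v(t)+O(\epsilon^2)\ \text{ in } C^1.$$
Lemma II.1 gives $\mathrm{KL}\le CN\epsilon^2$. On the other hand,
$$g_1-g_0=4\pi m\epsilon\,v(t)\sin2\pi mt+O(m^2\epsilon^2),\qquad\|v\sin2\pi mt\|^2\ge\tfrac12 .$$
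Take $\epsilon=c\min(1/m,N^{-1/2})$ and apply Fact II.1.

*Upper bound.* Let $M=4^J$ with $J\ge1$. Call the first $M$ sensors *pivots*, and compare all pairs of them. Write $T_1<\dots<T_M$ for their locations, and set $T_0=0$, $T_{M+1}=1$.

For $1\le\ell\le J$, the pivots *of level $\ell$* are $U_1,\dots,U_{4^\ell}$. Let $T_j^\ell$ be the largest of these not exceeding $T_j$, or $0$ if there is none. Put $T_j^0=0$.

For each $\ell$, locate $n_\ell\ge4^\ell$ fresh sensors among the pivots of level $\ell$. The fraction of them in $(T_j^{\ell-1},T_j^\ell]$ estimates $p_\ell=T_j^\ell-T_j^{\ell-1}$, with an error $\xi_\ell$. The sum $\widehat T_j$ of these fractions estimates $T_j=\sum_\ell p_\ell$.

For $\ell\ge2$, write $T_j^{\ell-1}=T_{j-R}$. The rank distance $R$ is independent of the sorted locations, and
$$\mathbb P(R\ge s)\le(1-4^{\ell-1}/M)^s,\qquad \mathbb E[(T_j-T_{j-R})^2\mid R]=\frac{R(R+1)}{(M+1)(M+2)} .$$
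Hence $\mathbb Ep_\ell^2\le C16^{-\ell}$, which is also trivially true for $\ell=1$.

Given the pivots, the $\xi_\ell$ are independent and centred, with fourth moments at most $3p_\ell^2/n_\ell^2+p_\ell/n_\ell^3$. Expanding the fourth power of $e_j=\widehat T_j-T_j$ gives
$$(\mathbb Ee_j^4)^{1/2}\le\sqrt3\sum_\ell(\mathbb E\xi_\ell^4)^{1/2}\le C\sum_{\ell=1}^J\frac1{4^\ell n_\ell}.\tag{2}$$

Suppose that the last sum is $O(M^{-2})$. Set $\widehat T_0=0$ and $\widehat T_{M+1}=1$. For $t\in[0,1]$, take the first $j$ with $\widehat T_j\le t\le\widehat T_{j+1}$, and output the observed value $\widehat G(t)=g(T_{\max(j,1)})$.

Let $\Delta_j=T_{j+1}-T_j+|e_j|+|e_{j+1}|$. The points assigned to $j$ have measure at most $\Delta_j$ and lie within $\Delta_j$ of the pivot used. Therefore
$$\mathbb E\|\widehat G-g\|^2\le(2\pi b)^2\sum_{j=0}^M\mathbb E\Delta_j^3\le Cb^2/M^2.\tag{3}$$

Now take $n_\ell=\lceil M^23^{-\ell}\rceil$, so that the sum in (2) is $O(M^{-2})$. A sensor can be located among $4^\ell$ sorted pivots in two rounds of at most $2^\ell$ comparisons each. The scheme thus uses three rounds, and $O(M^2)$ sensors and comparisons. Choose $M^2$ of order $N$. If $N\le Cb^2$, output $0$ instead. ∎

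### B. A regular field needs $\log n$, $n^{1/4}$ or $n$ comparisons

In this subsection $b\ge1$ is fixed, and constants may depend on $b$ and on the set of fields considered.

For regular $g\in\mathcal B_b$, let $\mathcal V(g)$ be the space of smooth 1-periodic functions $v$ such that
$$v(0)=0,\qquad g'v\in\mathcal T_b,\qquad\int_0^1g^kv'\,dt=0\quad\text{for all }k\ge1 .\tag{4}$$
These are the infinitesimal changes of variable that preserve both the bandwidth and the value distribution. By Weierstrass's theorem, the last condition says that $\mathbb E[v'(U)\mid g(U)]=0$. Every regular field has exactly one of the following types.

| Type | Condition | $Q_n$ | $L(n,q)$ |
|---|---|---|---|
| I | $\mathcal V(g)=\{0\}$, and $g(0)$ is not a critical value | $\log n$ | $4^{-q}$ |
| II | $\mathcal V(g)=\{0\}$, and $g(0)$ is a critical value | $n^{1/4}$ | $q^{-4}$ |
| III | $\mathcal V(g)\ne\{0\}$ | $n$ | $1/(q+\sqrt n)$ |

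**Theorem III.2.** Let $g\in\mathcal B_b$ be regular, with $Q_n$ and $L$ given by its type.

(a) For every neighbourhood $\mathcal F$ of $g$ in $\mathcal B_b$, there is $c>0$ such that $D(\mathcal F;n,q)\ge cL(n,q)$ for all $n,q\ge1$. In particular, distortion $O(1/n)$ on $\mathcal F$ requires $q=\Omega(Q_n)$.

(b) There are a neighbourhood $\mathcal F_0$ of $g$ and a constant $C$ such that $D(\mathcal F_0;n,CQ_n)\le C/n$ for all $n\ge2$. The same bound holds on every compact set of regular fields of one type.

*Proof of (a):* For small $s,s'$, we have $\|g(\cdot+s)-g(\cdot+s')\|\ge c|s-s'|$.

*Type I.* Let the field be $g(\cdot+s)$, with $s$ uniform on a short interval. Then $s$ is independent of the values and of the scheme's random seed. Given these, the scheme has at most $2^q$ possible outputs. Each output is within distance $\rho$ of $g(\cdot+s)$ only for a set of $s$ of probability at most $C\rho$. With $\rho=c2^{-q}$, the error exceeds $\rho$ with probability at least $1/2$.

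*Type II.* Let $g(0)=g(t_j)=\Lambda$. On one side of $\Lambda$, the points near $t_j$ give $\mu_g$ a density of at least $c|y-\Lambda|^{-1/2}$. Since $g'(0)\ne0$, one of the arcs $[0,s]$ and $[1-s,1]$ is mapped to that same side of $\Lambda$ when $s$ is small. Suppose it is $[0,s]$; the other case is symmetric.

The values on this arc are within $Cs$ of $\Lambda$, and the arc contributes a bounded density. Hence
$$\mathbb P(U\in[0,s]\mid g(U))\le C\sqrt s .$$

Couple the field $g$ at the locations $U_i$ with the field $g(\cdot+s)$ at the locations $U_i-s\bmod1$. The values coincide, and so do the answers until a sensor with $U_i\in[0,s]$ is used. Condition on the values and on the locations of the sensors already used. A newly used sensor is then in $[0,s]$ with probability at most $C\sqrt s$. The total variation distance is therefore at most $Cq\sqrt s$. Take $s=c/q^2$ in Fact II.1.

*Type III.* Take $0\ne v\in\mathcal V(g)$, and let $g_\epsilon=g\circ\phi_\epsilon\in\mathcal B_b$ be given by Lemma II.2. The variable $\phi_\epsilon(U)$ has density $1-\epsilon v'+O(\epsilon^2)$. By (4), $d\mu_{g_\epsilon}/d\mu_g=1+O(\epsilon^2)$.

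Lemma II.1 now gives $\mathrm{KL}\le C(n\epsilon^4+q\epsilon^2)$, while $\|g_\epsilon-g\|\ge c\epsilon$. Take $\epsilon^2=c/(q+\sqrt n)$. ∎

*Proof of (b):* Type III is covered by the upper bound of Theorem III.1, whose proof allows $b=1$. Assume then that $\mathcal V(g)=\{0\}$ and that $n$ is large. Put $\delta=n^{-1/2}$, and let $f$ denote the unknown field.

The set $\mathcal F_0$ will be a small closed ball about $g$ in $\mathcal B_b$. If a step below finds nothing, or exceeds its allowance of sensors or comparisons, the scheme outputs $g$. Such events will have probability $O(1/n)$.

*Step 1: reduction to finitely many numbers.* Consider
$$S(f)=\Big(f(0),\ \Lambda_1(f),\dots,\Lambda_r(f),\ \textstyle\int f,\dots,\int f^{k_0}\Big).$$
Suppose that $h\in\mathcal T_b$ is in the kernel of $dS$ at $g$ for every $k_0$. By (1), $v=h/g'$ is smooth. Also $v(0)=0$, and $\int g^kv'=-k\int g^{k-1}h=0$ for all $k\ge1$. Thus $v\in\mathcal V(g)$, so $h=0$.

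Since $\mathcal T_b$ has finite dimension, $dS$ is injective at $g$ for some $k_0$. Consequently
$$\|f-\tilde f\|\le C|S(f)-S(\tilde f)|\qquad(f,\tilde f\in\mathcal F_0).$$
It suffices to estimate $S(f)$ with mean-squared error $O(1/n)$ and then output the best fit in $\mathcal F_0$. Sample averages do this for the moments, with no comparisons.

*Step 2: landmarks.* Choose $\eta$ so that $0,t_1,\dots,t_r$ are more than $10\eta$ apart on the circle, $g'\ne0$ on $[-3\eta,3\eta]$, and $g''\ne0$ on each $[t_j-3\eta,t_j+3\eta]$. Shrink $\mathcal F_0$ so that these derivative conditions hold on it and $|t_j(f)-t_j|\le\eta/2$.

By Fact II.2, find sensors within $\eta$ of the points $2\eta$, $1-2\eta$ and $t_j\pm2\eta$. These sensors delimit intervals $I_j$ around $t_j$, an interval $I_+$ starting at $0$, and an interval $I_-$ ending at $1$. Membership in each interval can be tested with at most two comparisons. From now on, condition on landmarks that are placed correctly.

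Nondegeneracy gives $|f'(t)|\ge c\min_j|f(t)-\Lambda_j(f)|^{1/2}$ uniformly on $\mathcal F_0$. Each value is taken at most $2b$ times per period, so
$$\frac{d\mu_f}{dy}\le C\max_j|y-\Lambda_j(f)|^{-1/2}.\tag{5}$$
In particular, any interval of length $w$ has $\mu_f$-mass at most $C\sqrt w$.

*Step 3: the critical values.* Divide the value axis into bins of length $\delta$. The points of $I_j$ with values within $\delta$ of $\Lambda_j(f)$ have measure at least $2\kappa\sqrt\delta$, for a constant $\kappa>0$. Their values lie in at most two bins. So one of these bins, $B_j$, receives mass at least $\kappa\sqrt\delta$ from $I_j$. By (5), all but a bounded number of bins have mass at most $\kappa\sqrt\delta/4$.

Take $n'=\lfloor n/3\rfloor$ fresh sensors. Call a bin *crowded* if it contains at least $\kappa n'\sqrt\delta/2$ of their values. By Chernoff's bound, with probability $1-O(1/n)$ every $B_j$ is crowded and the number of crowded bins is bounded.

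From each crowded bin, test the first $C\log n$ sensors for membership in every $I_j$. Given the bins of all these sensors, their locations are independent. By (5), a sensor in $B_j$ lies in $I_j$ with probability at least $c$. So one such sensor is found with probability $1-O(1/n)$.

Estimate a local maximum $\Lambda_j(f)$ by the largest tested value from $I_j$, and a local minimum by the smallest. The error is at most $2\delta$, and the cost is $O(\log n)$ comparisons.

*Step 4: the value at the origin.* Suppose $g'(0)>0$; the other case is symmetric. Fix a short interval $K_0$ centred at $g(0)$, and shrink $\mathcal F_0$ so that
$$f(0)\in K_0\subset f([-\eta,\eta])\qquad(f\in\mathcal F_0).$$
For type I, arrange also that $K_0$ stays a fixed distance from all the $\Lambda_j(f)$.

Maintain an interval $K\ni f(0)$, starting from $K_0$. Read fresh sensors one at a time, and ignore those whose values are outside the middle third of $K$. Test each of the others for membership in $I_+$ and $I_-$.

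A sensor in $I_+$ with value $Y$ shows that $f(0)\le Y$, and one in $I_-$ shows that $f(0)\ge Y$. Either outcome is a *success* and removes an outer third of $K$. After $k$ successes, $K$ has length $w_k=(2/3)^k|K_0|$. Stop when $w_k\le\delta$, and estimate $f(0)$ by the midpoint of $K$.

After $k$ successes, each sensor *read* is a success with probability at least $cw_k$. Thus $O(\delta^{-1}\log^2n)\le n/3$ sensors suffice with probability $1-O(1/n)$. By (5), each sensor *tested* is a success with probability at least $c$ for type I, and at least $c\sqrt{w_k}$ for type II.

For type I, $C\log n$ tests therefore complete the search with probability $1-O(1/n)$.

For type II, stop after at most $n^{1/4}$ tests and use the current $K$. Let $N_k$ be the number of tests needed for $k$ successes. Minkowski's inequality, applied to the geometric waiting times, gives
$$(\mathbb EN_k^5)^{1/5}\le C\sum_{i<k}w_i^{-1/2}\le Cw_k^{-1/2}.$$
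By Markov's inequality, the final interval satisfies
$$\mathbb E|K|^2\le\delta^2+\sum_{k:\,w_{k-1}>\delta}w_{k-1}^2\,\mathbb P(N_k>n^{1/4})\le\delta^2+Cn^{-5/4}\delta^{-1/2}\le C/n .$$
This proves the bound on $\mathcal F_0$.

*Step 5: compact sets.* Cover the compact set by the relative interiors of finitely many balls $\mathcal F_0$. By Fact II.2, find sensors close to the $2b+1$ points $i/(2b+1)$. Interpolate their values as in [1].

At a cost of $O(\log n)$ comparisons, this locates $f$ within any fixed tolerance with probability $1-O(1/n)$. For a tolerance smaller than half the Lebesgue number of the cover, it identifies a ball that contains $f$. Run that ball's scheme on the remaining sensors. ∎

### C. Almost every field is of type I

Condition (4) can be made explicit when the field has a single highest peak.

**Theorem III.3.** Let $g\in\mathcal B_b$ be regular and attain its maximum once per period. Then $g$ is of type III if and only if $g=P\circ W$ for a real polynomial $P$, possibly linear, and a real trigonometric polynomial $W$ with
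$$(\zeta+2)\deg W\le b.\tag{6}$$
Here $\zeta$ is the number of zeros of $P'$ in the range of $W$.

Lebesgue-almost every field in $\mathcal B_b$ is regular of type I. For every $b\ge2$, all three types occur.

*Proof:* Suppose that (6) holds. The $\zeta$ zeros are simple because $g$ is regular. Let $\Pi$ be the monic polynomial with these zeros, and put
$$v=(W-W(0))\,\Pi(W)/P'(W).$$
This function is smooth and nonzero, and $v(0)=0$. The product $g'v$ has degree $(\zeta+2)\deg W\le b$. Each $g^kv'$ is the derivative of a function of $W$, so its integral vanishes. Thus $v\in\mathcal V(g)$.

Conversely, let $0\ne v\in\mathcal V(g)$. For $y$ just below $\max g$, the set $\{g>y\}$ is one short arc, with ends $t_\pm$. By (4), the integral of $v'$ over this arc is zero. So both $g$ and $v$ take equal values at $t_+$ and $t_-$.

Both are real rational functions of $\tan\pi t$. By Lüroth's theorem, they generate a function field $\mathbb R(W)$. Write $g=P(W)$ and $v=R(W)$, with $P$ and $R$ real rational functions. Since $W$ is rational in $g$ and $v$, we have $W(t_+)=W(t_-)$ for all but finitely many $y$.

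As a function of $z=e^{2\pi it}$, the field $g$ has poles exactly at $0$ and $\infty$. The poles of $P$ are therefore the two conjugate values of $W$ at these points, and they have no other preimages. If the two values were different, $W$ would be a Möbius function of a power of $z$. It would then be injective on short arcs, a contradiction.

So the two values coincide, and a real Möbius change of $W$ moves them to $\infty$. Now $P$ is a polynomial and $W$ is a trigonometric polynomial.

Write $g'v=H(W)W'$ with $H=P'R$. A finite pole $\xi$ of $H$ would give $g'v$ a pole at some $z\ne0,\infty$, because $W'$ vanishes there to lower order than $W-\xi$. Hence $H$ is a polynomial, and $(\deg H+1)\deg W\le b$.

Since $v$ is bounded, $H$ vanishes at the $\zeta$ zeros of $P'$. It also vanishes at $W(0)$, which is not one of them because $g'(0)\ne0$. Thus $\deg H\ge\zeta+1$, and (6) follows.

For the second claim, note that almost every field has the following properties.

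- It has degree $b$ and nondegenerate critical points. Indeed, $g'(t)=g''(t)=0$ has codimension two for each $t$.
- It has a unique maximum. The convex function $g\mapsto\max g$ is differentiable almost everywhere, and it is not differentiable at a field with two maximizers.
- Its value $g(0)$ is not critical, since only finitely many shifts of a nonconstant field violate this.

For a field of degree $b$, condition (6) forces $p=\deg P\ge2$. With $d=\deg W=b/p$, such compositions depend on $p+2d<2b+1$ parameters. They form a null set.

Finally, let $b\ge2$. The field $\sin2\pi t$ satisfies (6) with $P$ linear, so it is of type III. Almost every field near $\frac12\cos2\pi bt$ has a highest peak and a lower peak, and fails (6). Shift it so that it crosses the height of the lower peak at $t=0$. The result is of type II. ∎

### D. One round of comparisons costs a factor $\log^2b$

**Theorem III.4.** For every $A>2$, there are $b_0,c,C>0$ such that, whenever $b\ge b_0$ and $b^2\log^3b\le q\le n\le b^A$,
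$$c\,\frac{b^2\log^2b}{q}\le D_1(\mathcal B_b;n,q)\le C\,\frac{b^2\log^2b}{q}.$$

*Proof:* For the upper bound, use the estimate of Theorem III.1 with $n_\ell=JM^24^{-\ell}$. Compare each of these $n_\ell$ sensors with all $4^\ell$ pivots of its level, in the same round in which the pivots are compared. The sum in (2) equals $M^{-2}$, and the cost is $O(J^2M^2)$. Taking $M^2$ of order $q/\log^2q$ in (3) gives the claim, since $\log q\le A\log b$.

For the lower bound, we perturb a cosine at about $\log b$ scales. We then show that each sensor is informative mainly at the scale matching the number of its comparisons.

*Step 1: a family of functions.* Let $m=\lfloor b/2\rfloor$, and let $\lambda$ be a large absolute multiple of 4. The *scales* are $k=\lambda,\lambda^2,\dots,\lambda^J$, where $J$ is maximal with $\lambda^J\le\sqrt b$. The *cells* of scale $k$ are the $k/2$ intervals $B=[i/k,(i+1)/k]$ contained in $[1/4,3/4]$.

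Fix a smooth $\psi\ne0$ with support in $[1/4,3/4]$ and integral zero. Put
$$\psi_B(x)=m\int_x^{x+1/m}\psi(ku-i)\,du .$$
For large $b$, this function is supported in $B$ and has integral zero. Its squared norm has order $1/k$, and $\|\psi_B^{(s)}\|_\infty\le C_sk^s$ for every $s\ge0$. By telescoping,
$$\sum_{l\in\mathbb Z}\psi_B'(x+l/m)=0\quad\text{for all }x.\tag{7}$$

For signs $\theta_B$ and a small absolute constant $c_0$, define
$$a=c_0\sqrt{J/q},\qquad F_\theta(x)=x+a\sum_B\theta_B\psi_B(x),\qquad G_\theta=\cos(2\pi mF_\theta^{-1}).$$
The assumption $q\ge b^2\log^3b$ gives
$$\|(F_\theta-x)^{(s)}\|_\infty\le C_sc_0\,b^{s/2}/m\qquad(s\ge0).\tag{8}$$
We first prove the lower bound for the functions $G_\theta$. They are replaced by bandlimited fields in Step 6.

*Step 2: separation.* Write $H=F_\theta-F_{\theta'}=\sum_jH_j$, where $H_j$ is the part at scale $\lambda^j$. The derivative of $H_j$ has norm at most $C\lambda^j\|H_j\|$. Its primitive has norm at most $C\lambda^{-j}\|H_j\|$. Integration by parts gives
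$$|\langle H_j,H_{j'}\rangle|\le C\lambda^{-|j-j'|}\|H_j\|\|H_{j'}\|.$$
For large $\lambda$, it follows that $\|H\|^2\ge\frac12\sum_j\|H_j\|^2$ and $\|H'\|\le C\sqrt b\,\|H\|$. Another integration by parts then gives $\|H\sin2\pi mx\|^2\ge\|H\|^2/3$ for large $b$.

At $t=F_\theta(x)$, the mean value theorem and (8) give
$$G_\theta(t)-G_{\theta'}(t)=2\pi mH(x)\,[\sin2\pi mx+O(c_0)].$$
For small $c_0$, we conclude that
$$\|G_\theta-G_{\theta'}\|^2\ge c\,m^2a^2\sum_B|B|\,\mathbb 1(\theta_B\ne\theta_B').\tag{9}$$

*Step 3: conditioning on the values.* The variables $V_i=F_\theta^{-1}(U_i)$ have the same order as the $U_i$; call them the *positions*. Let $X_i$ be the fractional part of $mV_i$, so that $Y_i=\cos2\pi X_i$. By (7), $X_i$ is uniform for every $\theta$.

Condition on all the $X_i$ and on the random seed. The questions now form a fixed graph on the sensors, with degrees $d_i$ satisfying $\sum_i d_i\le2q$. The positions are independent, and $V_i$ has mass $F_\theta'(x)/m$ at each point $x$ of $(X_i+\mathbb Z)/m$ in $[0,1)$.

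Fix a cell $B$ of scale $k$. Every subinterval of $[0,1]$ of length at least $1/(2k)$ has probability within a factor 2 of its length. Flipping $\theta_B$ multiplies the masses in $B$ by $1+O(\epsilon)$, where $\epsilon=ak$. By (7), it changes neither the total mass of $B$ nor any mass outside $B$.

We claim that the divergence between the laws of the answers before and after the flip satisfies
$$\mathrm{KL}\le Ca^2\sum_{i:\,d_i>0}d_i\min\Big\{\frac k{d_i},\sqrt{\frac{d_i}k}\Big\}.\tag{10}$$

*Step 4: disclosing more than the answers.* Call a sensor *light* if $d_i\le k/4$, and *heavy* otherwise. For an edge $e$ with a light end, let $d_e$ be the largest degree of its light ends. Let $B_e$ be the interval concentric with $B$ of length
$$\delta_e=(kd_e)^{-1/2}\in[2/k,1/2].$$
These intervals are nested and contain $B$. Call $e$ *clean* if both ends lie in $B_e$ and no other neighbour of a light end lies in $B_e$. By nesting, a light sensor is on at most one clean edge.

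A light end of a clean edge $e$ is *hidden*, with *home* $B_e$; the other end is its *partner*. Any other light sensor that lies in $B$ and has no neighbour in $B$ is also hidden, with home $B$.

Disclose the list of clean edges, the answers on those edges, the list of hidden sensors, and the positions of all other sensors.

Every neighbour of a hidden sensor, except its partner, lies outside its home. Since homes are nested, two hidden sensors are adjacent only if they are partners. The disclosure therefore determines all the answers.

Next, moving a hidden sensor $i$ within its home changes neither list. To see this, consider an edge $e'$ whose cleanliness involves $V_i$.

- If $B_{e'}$ contains the home of $i$, then the indicator of $V_i\in B_{e'}$ does not change.
- Otherwise, $i$ is on a clean edge $e$ with $B_{e'}\subsetneq B_e$. Then $e'$ has an end that is not on $e$ but is adjacent to a light end of $e$. That end lies outside $B_e$, so $e'$ is not clean before or after the move.

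The list of sensors with home $B$ is also unchanged. If $i$ is on that list, it stays there. A light neighbour of $i$ is either its partner or lies outside $B$, so it is never on that list.

It follows that, given the two lists and the disclosed positions, the hidden positions are independent. Each has its original law conditioned on its home.

*Step 5: the divergence.* The flip does not change the mass of any home. So the log-likelihood ratio of the disclosure is a sum of terms, one for each disclosed sensor in $B$ and one for each answer on a clean edge.

Whether a sensor in $B$ is disclosed does not depend on its position within $B$. The terms of the first kind thus contribute at most $C\epsilon^2$ times the expected number of disclosed sensors in $B$.

A heavy sensor is in $B$ with probability at most $2/k$. A disclosed light sensor in $B$ is on an edge $e$ that has both ends in $B$ and is not clean. For a given $e$, this has probability at most $Ck^{-2}d_e\delta_e$.

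For the terms of the second kind, there are two cases. In both, whenever the flip matters, the two answers have conditional probabilities bounded away from zero. The divergence is then at most a constant times the squared change in probability.

- *Two light ends.* The edge is clean with probability at most $C\delta_e^2$. The flip affects the answer only through the event that both ends are in $B$. So it changes the conditional probability by $O(\epsilon(k\delta_e)^{-2})$. The contribution is $O(\epsilon^2k^{-2}(k\delta_e)^{-2})$.
- *One heavy end.* The flip matters only if the edge is clean and the heavy end is in $B$, which has probability at most $C\delta_e/k$. The change in conditional probability is $O(\epsilon/(k\delta_e))$. The contribution is $O(\epsilon^2k^{-2}(k\delta_e)^{-1})$.

Since $d_e\delta_e=(k\delta_e)^{-1}=\sqrt{d_e/k}\le1$ and $\epsilon=ak$, the total is at most
$$Ca^2\Big(k\,\#\{\text{heavy sensors}\}+\sum_e\sqrt{d_e/k}\Big),$$
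where the sum is over edges with a light end. Charging each edge to a light end of degree $d_e$ proves (10).

For fixed $d_i$, the minima in (10) have a bounded sum over the geometric sequence of scales. So the right sides of (10) sum over all scales to at most $Ca^2q=Cc_0^2J$. For small $c_0$, at least half of the scales therefore have $\mathrm{KL}\le1/2$, for every cell and every $\theta$.

Apply Fact II.1 with (9), and then average over the conditioning, whose law does not depend on $\theta$. The average distortion is at least
$$c\,m^2a^2J\ge c\,b^2\log^2b/q .\tag{11}$$

*Step 6: passing to bandlimited fields.* Write $G_\theta=\mathrm{Re}(e^{2\pi imt}E(t))$, where $E(t)=\exp(2\pi im(F_\theta^{-1}(t)-t))$ is smooth and periodic. Rescaling the variable by $\sqrt b$ shows that (8) also holds for $F_\theta^{-1}$. Hence $\|E^{(s)}\|_\infty\le C_sb^{s/2}$ for every $s$.

Put $\gamma=b^{-2A-3}$. Truncate the Fourier series of $E$ at frequency $m$, and normalize the resulting field to have modulus at most 1. For large $b$, this gives $g_\theta\in\mathcal B_b$ with $\|g_\theta-G_\theta\|_{C^1}\le\gamma^3$.

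Let $Z_\gamma=\{t:|\sin2\pi mF_\theta^{-1}(t)|\ge\gamma\}$. This set has measure $1-O(\gamma)$. On each of its components, $|G_\theta'|\ge\gamma$ and $g_\theta$ is strictly monotone.

A point $t\in Z_{2\gamma}$ is at distance at least $c\gamma/m$ from the boundary of $Z_\gamma$. So there is a point $\tau(t)$ in the same component with
$$g_\theta(\tau(t))=G_\theta(t),\qquad|\tau(t)-t|\le2\gamma^2 .$$
The map $\tau$ is increasing on $Z_{2\gamma}$. Since $|G_\theta''|\le Cb^2$, it satisfies $\tau'=1+O(b^2\gamma)$.

Two uniform locations can therefore be coupled so that one is the image of the other under $\tau$, except with probability $O(b^2\gamma)$. The experiments for $G_\theta$ and $g_\theta$ then have the same values and the same order, except with probability $O(nb^2\gamma)=O(b^{-A})$.

We may assume that $|\widehat G|\le1$. The two distortions then differ by $O(b^{-A})=O(1/q)$, which is negligible in (11). ∎

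## IV. Conclusions

The order information required by the sampling method of [1] was measured in pairwise comparisons. In the worst case, for $b\ge2$, distortion $O(1/n)$ requires order $n$ comparisons. Near a regular field, the requirement has order $\log n$, $n^{1/4}$ or $n$, and it is $\log n$ for almost every field. In the range of Theorem III.4, a single round of questions loses a factor of order $\log^2b$, while three rounds lose only a constant.

All the results assume exact samples and exact answers. The classification does not cover fields with a degenerate critical point or with $g'(0)=0$, and the dependence of its constants on the field was not studied.
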